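# A Resolution Limit for Anomaly Detection with Contractive Lipschitz Autoencoders under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoders with Lipschitz constant $K<1$ come with a guarantee for anomalies that are far from the normal data in Wasserstein distance. In this work, we ask how close detectable anomalies can be when the autoencoder is chosen by any method at all. Suppose that normal data in $\mathbb R^n$ contain isotropic Gaussian noise of level $\sigma$ and that the latent dimension is $m$. We prove a reverse Gaussian isoperimetric inequality for the level sets of the reconstruction error, with an error term that vanishes as $n-K^2m\to\infty$. In this limit, false positive rate $\alpha$ and true positive rate $\beta$ require a Wasserstein separation of at least $\sigma\Delta/\Lambda$, where $\Delta=\Delta(\alpha,\beta)$ is explicit and
$$\Lambda^2=\frac{2n-K^2m}{(1-K^2)(n-K^2m)}.$$
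For standard Gaussian normal data and $n\to\infty$, we construct autoencoders that attain the bound, constant included, in two regimes. For every $K$, the smallest detectable separation tends to $\Delta\sqrt{(1-K^2)/2}$ as the ratio $m/n$ decreases to zero. For $m=n$, it is asymptotic to $\Delta\cdot(1-K^2)$ as $K\to1$.

## 1 INTRODUCTION

A reconstruction-based anomaly detector fits an autoencoder $h$ and raises an alarm at $x$ when $|x-h(x)|$ exceeds a threshold. Kim et al. (2020) gave this practice a theoretical footing by requiring $h$ to be $K$-Lipschitz with $K<1$. Their algorithm is *admissible*, meaning that contamination raises its objective, once the Wasserstein distance between normal and abnormal data exceeds $2/(1-K)$ times the training objective. They also proved a rank-preserving property of the score, and measured performance by the area under the ROC curve (AUC).

These guarantees concern well-separated anomalies and one objective function. A better objective, or access to labeled anomalies, might detect much finer departures with the same hypothesis space. Lipschitz continuity of the score does not forbid this, since a general Lipschitz score can separate distributions that are arbitrarily close (Example 1).

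In this work, we show that the hypothesis space itself sets a limit. We call the smallest detectable Wasserstein separation the *resolution*. Our contributions are the following.

- For normal data containing isotropic Gaussian noise, we bound the ROC curve of every $K$-Lipschitz autoencoder against nearby anomalies and bound the resolution from below. The bounds are effective when $n-K^2m$ is large. (Section 3.2)
- We construct autoencoders that use many additional Gaussian coordinates to compute any prescribed Lipschitz score, up to Gaussian noise. (Section 3.3)
- For standard Gaussian normal data in high dimension, we show that the lower bound has the exact constant as $m/n\to0$, and also for $m=n$ as $K\to1$. A bottleneck thus changes the order of the resolution from $1-K$ to $\sqrt{1-K}$. (Section 3.3)
- For the same normal data, we show that one latent coordinate detects every abnormal distribution whose support stays a large multiple of $\sqrt{1-K^2}/K$ away from most of the normal mass. (Section 3.4)

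Section 2 discusses earlier work, Section 3 states the results, and Section 4 evaluates the constants. The proofs are in Appendix A.

## 2 RELATED WORKS

Several works study the limitations of autoencoders. Bouman and Heskes (2025) show that distant anomalies can be reconstructed perfectly, and Tong et al. (2019) replace reconstruction with a Lipschitz discriminator. Kvalheim and Sontag (2023) and Medina and Lam (2026) bound the reconstruction error under topological and architectural constraints. These results do not bound the detection power of the best autoencoder in a Lipschitz class.

Reverse isoperimetric inequalities limit the Gaussian mass near the boundary of a set. The largest Gaussian surface area of a convex set in $\mathbb R^n$ has order $n^{1/4}$ (Ball, 1993; Nazarov, 2003), and Jog (2020) gives dimension-dependent bounds for parallel sets. Dimension-free bounds hold for balls (Klivans et al., 2008) and for polynomial threshold functions of fixed degree (Kane, 2011). Kane's result covers affine autoencoders and is the closest earlier bound known to us. The regions defined by nonlinear autoencoders need be neither convex nor algebraic.

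Our proofs borrow several ideas. Integrating the Gaussian density along disjoint rays issuing from a boundary is Nazarov's method for convex sets. That monotonicity supplies exterior rays without convexity was observed for center-outward quantile regions by del Barrio et al. (2020). The constructions use the completion theorem of Parrott (1978) and the resolvents of Minty (1962). To our knowledge, the curvature estimate along the rays, the resulting constant, and the matching constructions are new.

## 3 MAIN RESULTS

Section 3.1 defines the resolution, Section 3.2 bounds it from below, and Sections 3.3 and 3.4 give the constructions. We first fix notation.

We write $|\cdot|$ for the Euclidean norm, $W_p$ for the $p$-Wasserstein distance, and $\gamma_n$ for the standard Gaussian distribution on $\mathbb R^n$. The normal and abnormal distributions are $\mathbb P_0$ and $\mathbb P_1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
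$$z_\alpha=\Phi^{-1}(\alpha),\qquad B_\rho(\alpha)=\Phi(z_\alpha+\rho).$$
For $\rho\ge0$, the function $B_\rho$ is the ROC curve for testing $N(0,1)$ against $N(\rho,1)$. It is increasing and concave. Throughout, $0<K<1$, $\kappa=1-K^2$, and $0<\alpha<\beta<1$.

### 3.1 Formulation of the Resolution

For $1\le m\le n$, let $\mathcal H^{(K)}_{n,m}$ be the set of $K$-Lipschitz maps $h=h_{\rm Dec}\circ h_{\rm Enc}$, where $h_{\rm Enc}:\mathbb R^n\to\mathbb R^m$ and $h_{\rm Dec}:\mathbb R^m\to\mathbb R^n$ are locally Lipschitz. A map is $K$-Lipschitz exactly when its push-forward is $K$-Lipschitz for $W_1$. Hence $\mathcal H^{(K)}_{n,n}$ is the Wasserstein hypothesis space of Kim et al. (2020), taken on all of $\mathbb R^n$ as in their Gaussian examples.

The score is $s_h(x)=|x-h(x)|$. A *rejection region* of $h$ is a set $R=\{s_h>t\}$, and $R^r=\{x:\operatorname{dist}(x,R)<r\}$ is its $r$-neighborhood.

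**Definition 1.** *The resolution $w^{(K)}_{n,m}(\alpha,\beta)$ is the infimum of $W_1(\gamma_n,\mathbb P_1)$ over all $\mathbb P_1$ for which some $h\in\mathcal H^{(K)}_{n,m}$ has a rejection region with $\gamma_n(R)\le\alpha$ and $\mathbb P_1(R)\ge\beta$.*

The autoencoder may depend on $\mathbb P_1$, so a lower bound applies to every training method. An elementary transport identity reduces the problem to the growth of neighborhoods.

**Proposition 1.** *For every distribution $\mathbb P_0$ and nonempty open set $R$,*
$$\inf\{W_1(\mathbb P_0,\mathbb P_1):\mathbb P_1(R)\ge\beta\}=\int_0^\infty\big(\beta-\mathbb P_0(R^r)\big)_+\,dr.$$

**Example 1.** A half-space with $\gamma_n(R)=\alpha$ has $\gamma_n(R^r)=B_r(\alpha)$. Linear scores therefore have resolution
$$\Delta(\alpha,\beta):=\int_{z_\alpha}^{z_\beta}\big(\beta-\Phi(z)\big)\,dz.$$
General Lipschitz scores have resolution zero. To see this, take a finitely supported $\mathbb P_1$ close to $\gamma_n$ and the score $-\operatorname{dist}(x,\operatorname{supp}\mathbb P_1)$.

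### 3.2 A Lower Bound via Reverse Isoperimetry

The Gaussian isoperimetric inequality says that $\gamma_n(R^r)\ge B_r(\gamma_n(R))$ for every Borel set $R$. For rejection regions it can be reversed. Define
$$N=n-K^2m,\qquad \Lambda=\sqrt{\frac{1+n/N}{\kappa}},\qquad \epsilon_N=\sqrt{\frac{\log N}{N}}.$$

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $N\ge2$, and let $\mathbb P_0$ be the convolution of any distribution on $\mathbb R^n$ with centered Gaussian noise of covariance $\sigma^2I$, $\sigma>0$. For every rejection region $R$ of any $h\in\mathcal H^{(K)}_{n,m}$ and every $r>0$,*
$$\mathbb P_0(R^r)\le B_\rho\big(\mathbb P_0(R)\big)+C(1+\rho)^2\epsilon_N,\qquad \rho=\Lambda r/\sigma.$$

That is, up to the error term, a rejection region grows at most $\Lambda$ times as fast as a half-space grows under the noise alone. The constant $\Lambda$ depends on the dimensions only through $m/n$.

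**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) Suppose $\mathbb P_1$ is obtained from $\mathbb P_0$ by moving each datum, possibly at random, by at most $r$. Then $\mathbb P_1(R)$ obeys the bound of Theorem 1, and the AUC of $s_h$ is at most $\Phi(\rho/\sqrt2)+C(1+\rho)^2\epsilon_N$.*

*(b) For any $\mathbb P_1$, if $\mathbb P_0(R)\le\alpha$ and $\mathbb P_1(R)\ge\beta$, then*
$$W_1(\mathbb P_0,\mathbb P_1)\ge\frac{\sigma}{\Lambda}\big(\Delta(\alpha,\beta)-C_{\alpha,\beta}\,\epsilon_N\big),$$
*where $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$.*

These bounds hold even when $\mathbb P_0$ and $\mathbb P_1$ are mutually singular, so that a perfect test exists.

### 3.3 Autoencoders That Attain the Bound

The next theorem shows that Gaussian coordinates carrying no signal help an autoencoder to respond to the coordinates that do carry it.

**Theorem 2.** *Assume one of the following.*

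*(i) $K\in(0,1)$, $m=\lfloor\tau n\rfloor$ for a fixed $\tau\in(0,1]$, and $0<\lambda<K\sqrt{2/\kappa}$.*

*(ii) $m=n$, $\lambda=(1-\varepsilon)/\kappa$ with $\varepsilon\in(0,1)$, and $K$ is close enough to $1$ in terms of $\varepsilon$.*

*For every fixed $d$ and 1-Lipschitz $f:\mathbb R^d\to\mathbb R$, there are $c>0$ and, for all large $n$, autoencoders $h_n\in\mathcal H^{(K)}_{n,m}$, numbers $t_n$, and functions $g_n$ with the following property. If $Y\sim\gamma_{n-d}$, then $g_n(Y)$ converges in distribution to $N(0,1)$, and every fixed random vector $X$ in $\mathbb R^d$ satisfies*
$$s_{h_n}(X,Y)=t_n+c\big(\lambda f(X)+g_n(Y)\big)+o_P(1).\tag{1}$$

Thus the detector ranks data by $f$ plus Gaussian noise of standard deviation $1/\lambda$. A rapidly oscillating $f$ gives the matching upper bounds.

**Theorem 3.** *Fix $\alpha$ and $\beta$, and omit them from the notation.*

*(i) For every $K\in(0,1)$ and $\tau\in(0,1]$,*
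$$\Delta\sqrt{\frac{\kappa(1-K^2\tau)}{2-K^2\tau}}\le\liminf_{n\to\infty}w^{(K)}_{n,\lfloor\tau n\rfloor}\le\limsup_{n\to\infty}w^{(K)}_{n,\lfloor\tau n\rfloor}\le\Delta\sqrt{\frac\kappa2}.$$
*The two bounds agree as $\tau\downarrow0$.*

*(ii) Without a bottleneck,*
$$\lim_{K\uparrow1}\liminf_{n\to\infty}\frac{w^{(K)}_{n,n}}{1-K^2}=\lim_{K\uparrow1}\limsup_{n\to\infty}\frac{w^{(K)}_{n,n}}{1-K^2}=\Delta.$$

In particular, the high-dimensional resolution has order $\sqrt{1-K}$ at every fixed compression ratio $\tau<1$, and order $1-K$ at $\tau=1$.

### 3.4 Detection with One Latent Coordinate

The resolution concerns the most favorable abnormal distribution. A margin of order $\sqrt\kappa/K$ suffices for all of them, with no additional coordinates.

**Proposition 2.** *Let $L>0$, and let $n$ be large enough in terms of $K$ and $L$. Let $\Omega\subset\mathbb R^n$ be closed and nonempty, and let $\mathbb P_1$ be concentrated on $\{x:\operatorname{dist}(x,\Omega)\ge3L\sqrt\kappa/K\}$. Then some $h\in\mathcal H^{(K)}_{n,1}$ has a rejection region with*
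$$\gamma_n(R)+\mathbb P_1(R^c)\le\gamma_n(\Omega^c)+11/L^2.$$

## 4 NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas at the values of $K$ in the main ablation study of Kim et al. (2020). The entries are limits as $n\to\infty$ and are not measurements. For comparison, $K\to0$ gives the distance to a single point, with $\Lambda=1.41$ and an AUC ceiling of 69.1%.

Table 1: The constant $\Lambda$, with the AUC ceiling in % for $r=\sigma/2$ in parentheses.

| Latent dimension | $K=0.6$ | $K=0.7$ | $K=0.8$ | $K=0.9$ |
|---|---|---|---|---|
| $m/n\to0$ | 1.77 (73.4) | 1.98 (75.8) | 2.36 (79.8) | 3.24 (87.4) |
| $m=n$ | 2.00 (76.0) | 2.41 (80.3) | 3.24 (87.4) | 5.74 (97.9) |

## 5 CONCLUSION

For high-dimensional data with isotropic Gaussian noise, the contraction that yields admissibility also imposes a resolution limit, whatever the objective function. For standard Gaussian data we found its exact constant under strong compression, and without compression as $K\to1$. The exact constant for fixed $K$ and a fixed positive ratio $m/n$ remains open. The lower bound requires $h$ to be globally $K$-Lipschitz, which a soft penalty does not ensure. The upper bounds are existence results, and we do not claim that training finds these autoencoders.

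## References

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, 10:411–420.

Bouman, R. and Heskes, T. (2025). Autoencoders for anomaly detection are unreliable. *arXiv:2501.13864*.

del Barrio, E., González-Sanz, A., and Hallin, M. (2020). A note on the regularity of center-outward distribution and quantile functions. *arXiv:1912.10719*.

Jog, V. (2020). Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. *arXiv:2006.09568*.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 20:389–412.

Kim, Y.-g., Kwon, Y., Chang, H., and Paik, M. C. (2020). Lipschitz continuous autoencoders in application to anomaly detection. In *AISTATS*, PMLR 108.

Klivans, A. R., O'Donnell, R., and Servedio, R. A. (2008). Learning geometric concepts via Gaussian surface area. In *FOCS*.

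Kvalheim, M. D. and Sontag, E. D. (2023). Why should autoencoders work? *arXiv:2310.02250*.

Medina, P. and Lam, H. P. G. (2026). Sharp reconstruction bounds for autoencoders using the same forward map. *arXiv:2609.20333*.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

Parrott, S. (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30:311–328.

Tong, A., Wolf, G., and Krishnaswamy, S. (2019). Fixing bias in reconstruction-based anomaly detection with Lipschitz discriminators. *arXiv:1905.10710*.

## A PROOFS

### A.1 Proof of Proposition 1

In any coupling, $|X_0-X_1|\ge r$ on the event $\{X_0\notin R^r,\ X_1\in R\}$. This event has probability at least $\beta-\mathbb P_0(R^r)$, and integrating over $r$ gives the lower bound. Conversely, take the mass $\beta$ of $\mathbb P_0$ nearest to $R$ and move it to almost nearest points of $R$. The cost is arbitrarily close to the stated integral. ∎

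### A.2 Proofs of Theorem 1 and Corollary 1

Let $A=\mathrm{id}-h$. By the contraction principle, $A$ has a Lipschitz inverse $S$ on $\mathbb R^n$. Since $S-\mathrm{id}=h\circ S$, we have $|S(y)-S(y')-(y-y')|\le|S(y)-S(y')|$. Squaring gives
$$\langle S(y)-S(y'),y-y'\rangle\ge\tfrac12|y-y'|^2.\tag{2}$$
For $t>0$ and $R=\{s_h>t\}$, define the rays
$$\Psi(\theta,z)=S(t\theta)+z\theta,\qquad|\theta|=1,\quad z>-t/2.$$

**Lemma 1.** *(a) $\Psi$ is injective, and $\Psi(\theta,z)\in R$ for $z>0$.*

*(b) If $0<L<t/2$ and $r^2\le\kappa L^2(1-L/t)$, then every point of $R^r$ equals $\Psi(\theta,z)$ for some $\theta$ and some $z>-L$.*

*(c) For almost every $\theta$, the Jacobian of $\Psi$ is $\prod_{i=1}^{n-1}|z+t/\nu_i|$. Here the $\nu_i=\nu_i(\theta)\in\mathbb C$ satisfy $|1-\nu_i|\le K$, and at most $m$ of them differ from $1$.*

*Proof.* (a) By (2),
$$\langle\Psi(\theta,z)-\Psi(\theta',z'),\theta-\theta'\rangle\ge\tfrac12(t+z+z')|\theta-\theta'|^2.$$
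This gives injectivity. For $z>0$ we have $\langle A(\Psi(\theta,z)),\theta\rangle\ge t+(1-K)z>t$.

(b) Put $a=L/t$ and fix $x\in R^r$. For $u\ge-a$, the map $S+u\,\mathrm{id}$ is Lipschitz and, by (2), strongly monotone, so it is bijective. Let $y_u$ solve $S(y_u)+uy_u=x$. By (2),
$$(\tfrac12+u)|y_u-y_{u'}|\le|u-u'||y_{u'}|,\qquad(\tfrac12+u)|y_u|\le|x-S(0)|.$$
Thus $y_u$ is continuous and tends to $0$ as $u\to\infty$. It suffices to show that $|y_{-a}|>t$, since then $|y_u|=t$ for some $u>-a$, and $x=\Psi(y_u/t,ut)$.

Suppose that $y=y_{-a}$ has $|y|\le t$. Choose $x'\in R$ with $|x'-x|<r$, and put $v=x'-S(y)$. Then $|v+ay|<r$ and $s_h(x')\le|y+v|+K|v|$. Expanding the squares shows that
$$\frac{|y+v|^2}{1-a}+\frac{|v|^2}{a}=|y|^2+\frac{|v+ay|^2}{a(1-a)}\le t^2(1+\kappa a).$$
By Cauchy–Schwarz,
$$s_h(x')^2\le(1-a+K^2a)\,t^2(1+\kappa a)=t^2(1-\kappa^2a^2),$$
which contradicts $x'\in R$.

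(c) By Rademacher's theorem, the maps $\theta\mapsto S(t\theta)$ and $\theta\mapsto h_{\rm Enc}(S(t\theta))$ are differentiable almost everywhere on the sphere. Write $tD:\theta^\perp\to\mathbb R^n$ for the derivative of the first, and $P$ for the projection onto $\theta^\perp$. The Jacobian of $\Psi$ is $|\det(tPD+zI)|$.

From $S-\mathrm{id}=h\circ S$ we get $|Dv-v|\le K|Dv|$, which extends to complex $v$. We also get $Dv=v$ on the kernel of the derivative of the second map, and this kernel has codimension at most $m$.

If $PDv=\mu v$ with $|v|=1$, then $Dv=\mu v+c\theta$ for a scalar $c$. Hence $|\mu-1|^2+|c|^2\le K^2(|\mu|^2+|c|^2)$, so $|\mu-1|\le K|\mu|$. Take the $\nu_i$ to be the reciprocals of the eigenvalues of $PD$. ∎

The next lemma compares a single ray with a Gaussian.

**Lemma 2.** *Let $L,\omega>0$ and $Z\ge1$. Let $f=e^\ell$ be a smooth positive probability density on an open interval containing $J=[-L-4Z/\omega,\,4Z/\omega]$. Suppose that $\ell''\ge-\omega^2$ at every point of $J$ where $|\ell'|\le7Z\omega$. Then $T(z)=\int_z^\infty f$ satisfies*
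$$T(-L)\le B_{\rho'}(T(0))+2\Phi(\rho'-Z),\qquad\rho'=\frac{\omega L}{1-e^{-2Z^2}}.$$

*Proof.* Rescale so that $\omega=1$. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave and nonnegative. Fix $z\in[-L,0]$ with $|\Phi^{-1}(T(z))|\le Z$. We claim that
$$(1-e^{-2Z^2})f(z)\le\mathcal I(T(z)).\tag{3}$$

Let $q$ be the point of $[-2Z,2Z]$ nearest to $\ell'(z)$, and put $c=(1-e^{-2Z^2})f(z)/\varphi(q)$. Suppose first that $\ell'(z)\ge q$. On $[0,4Z]$, the function $u\mapsto\ell'(z+u)+u$ has nonnegative derivative whenever its value is in $[q-Z,q]$. It therefore stays at least $q$, and
$$T(z)\ge f(z)\int_0^{4Z}e^{qu-u^2/2}\,du=f(z)\frac{\Phi(q)-\Phi(q-4Z)}{\varphi(q)}\ge c\,\Phi(q).$$
The last step uses $\Phi(q-4Z)/\Phi(q)\le\Phi(-2Z)/\Phi(2Z)\le e^{-2Z^2}$, by log-concavity of $\Phi$. Symmetrically, $\ell'(z)\le q$ implies $1-T(z)\ge c\,\Phi(-q)$.

If $\ell'(z)=q$, both bounds hold. Then $c\le1$ and $T(z)=c\Phi(q)+(1-c)p$ for some $p\in[0,1]$. Concavity gives $\mathcal I(T(z))\ge c\varphi(q)$, which is (3). Otherwise $|q|=2Z$, and the applicable bound gives $c\le2$. Then $c\varphi(q)\le2\varphi(2Z)\le\varphi(Z)\le\mathcal I(T(z))$, and (3) holds again.

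By (3), $y=\Phi^{-1}\circ T$ satisfies $|y'|\le\rho'/L$ at the points of $[-L,0]$ where $|y|\le Z$. Therefore
$$\min(y(-L),Z)\le\max(y(0),-Z)+\rho'.$$
Applying $\Phi$ gives $T(-L)-\Phi(-Z)\le B_{\rho'}(T(0))+\Phi(\rho'-Z)$, which proves the lemma. ∎

**Proof of Theorem 1.** The class $\mathcal H^{(K)}_{n,m}$ is invariant under conjugation by $x\mapsto x_0+\sigma x$, and $B_\rho$ is concave. By Jensen's inequality it suffices to treat $\mathbb P_0=\gamma_n$. We use the standard bound $\gamma_n(|x|>\sqrt n+u)\le e^{-u^2/2}$.

*Step 1: small thresholds.* Suppose $t\le N/(10\sqrt n)$. The map $\mathrm{id}+A=2\,\mathrm{id}-h$ is injective. Almost everywhere, $\nabla h$ has rank at most $m$ and norm at most $K$, so the Jacobian of $\mathrm{id}+A$ is at least
$$2^{n-m}(2-K)^m\ge2^{n-Km}\ge2^{N/2}.$$
On $E=R^c\cap\{|x|\le2\sqrt n\}$, this map increases $|x|^2/2$ by at most $2t\sqrt n+t^2/2\le0.21N$. A change of variables gives $\gamma_n(E)\le2^{-N/2}e^{0.21N}\le e^{-N/10}$. Thus $\gamma_n(R)\ge1-2e^{-N/10}$, and the theorem holds in this case.

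*Step 2: parameters.* Now suppose $t>N/(10\sqrt n)$. Put
$$\omega_0=\sqrt{1+n/N},\qquad Z=\sqrt{2\log N}+2\rho,\qquad\eta=50Z/\sqrt N.$$
Since $\eta=O((1+\rho)\epsilon_N)$, we may assume that $\eta$ is below a small universal constant, as otherwise the claimed bound exceeds $1$ for large $C$. Note that $1/N\le\eta$ and $\omega_0t\ge\sqrt N/10$. Consequently,
$$|z|\le5Z/\omega_0\quad\Longrightarrow\quad|z|\le\eta t\ \text{ and }\ |z|\le\eta\sqrt n/10.\tag{4}$$
Let $L=r/\sqrt{\kappa(1-\eta)}$. Then $L\le2\rho/\omega_0\le Z/\omega_0$, so $L\le\eta t$ and Lemma 1(b) applies.

Call $\theta$ *good* if $\langle S(t\theta),\theta\rangle\le(1+\eta)\sqrt n$. On the other rays, every point with $z>-L$ has norm above $(1+\eta/2)\sqrt n$. These points have total Gaussian measure at most $e^{-\eta^2n/8}\le1/N$.

*Step 3: curvature along a good ray.* By the area formula and Lemma 1(c), the logarithm of the density of $\gamma_n$ along the ray $\theta$ is, up to a constant,
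$$\ell(z)=-\tfrac12|\Psi(\theta,z)|^2+\sum_i\log|z+t/\nu_i|.$$
We have $|\nu_i|^2\le2\operatorname{Re}\nu_i$ and $|\nu_i|\le2$. In particular, $\ell$ is smooth on $(-t/2,\infty)$. With $\zeta_i=\nu_i/(t+z\nu_i)$,
$$\ell'=-\langle\Psi,\theta\rangle+\sum_i\operatorname{Re}\zeta_i,\qquad-\ell''\le1+\sum_i|\zeta_i|^2.$$
Writing $Y=\sum_i\operatorname{Re}\nu_i$, Lemma 1(c) gives the key estimate
$$\sum_i|\nu_i|^2=2Y-(n-1)+\sum_i|1-\nu_i|^2\le2Y-(N-1)\le\frac{Y^2}{N-1}.$$
For $|z|\le\eta t$,
$$|\zeta_i|\le\frac{|\nu_i|}{t(1-2\eta)},\qquad\operatorname{Re}\zeta_i=\frac{t\operatorname{Re}\nu_i+z|\nu_i|^2}{|t+z\nu_i|^2}\ge\frac{(1-2\eta)\operatorname{Re}\nu_i}{t(1+2\eta)^2}.$$
Suppose that $|z|\le5Z/\omega_0$ and $|\ell'(z)|\le\eta\sqrt n$. By (4) and goodness, $\sum_i\operatorname{Re}\zeta_i\le(1+3\eta)\sqrt n$. Combining these estimates,
$$-\ell''(z)\le1+\Big(\frac{1+2\eta}{1-2\eta}\Big)^4\frac{(1+3\eta)^2n}{N-1}\le\omega^2,\qquad\omega:=(1+C_1\eta)\omega_0,$$
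with $C_1$ universal. For small $\eta$ we have $\omega\le2\omega_0$, so $7Z\omega\le20Z\sqrt{n/N}\le\eta\sqrt n$. Hence Lemma 2 applies to the normalized density on almost every good ray.

*Step 4: integration.* In Lemma 2, $\rho'\le(1+C_2\eta)\rho\le2\rho$ with $C_2$ universal, and so $2\Phi(\rho'-Z)\le1/N$. By Lemma 1(a), the good rays have total mass at most $1$, and their parts with $z>0$ have total mass at most $\gamma_n(R)$. Lemma 1(b) and Jensen's inequality, with $B_{\rho'}(0)=0$, give
$$\gamma_n(R^r)\le B_{\rho'}(\gamma_n(R))+2/N\le B_\rho(\gamma_n(R))+C_2\eta\rho+2/N.$$
The last two terms are $O((1+\rho)^2\epsilon_N)$. ∎

**Proof of Corollary 1.** In (a), $\mathbb P_1(R)\le\mathbb P_0(R^{r'})$ for all $r'>r$, and we let $r'\downarrow r$. The level sets of $s_h$ are Lipschitz images of spheres, so they are $\mathbb P_0$-null. The AUC is therefore the integral of the true positive rate over the false positive rate, and $\int_0^1B_\rho=\Phi(\rho/\sqrt2)$. For (b), insert Theorem 1 into Proposition 1 and integrate over $0<r<\sigma(z_\beta-z_\alpha)/\Lambda$. ∎

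### A.3 Proofs of Theorems 2 and 3

A *seed* consists of a $K$-Lipschitz map $p:\mathbb R^k\to\mathbb R^k$ and a smooth $g:\mathbb R^k\to\mathbb R$ that has bounded Hessian, and mean $0$ and variance $1$ under $\gamma_k$. With norms and inner products in $\mathcal L=L^2(\gamma_k;\mathbb R^k)$, put
$$b=\mathrm{id}-p,\qquad F=\langle\nabla g,b\rangle/\|b\|,\qquad G=\|\nabla g\|.$$
We require $F>0$. The construction applies $p$ to many blocks of coordinates and adds a correction of approximately rank one.

We use the theorem of Parrott (1978) in the following form. If the first row and first column of a $2\times2$ matrix of Hilbert space operators are given, and each has norm at most $K_1$, then the remaining entry can be chosen so that the whole matrix has norm at most $K_1$.

**Lemma 3.** *Suppose that a seed and $\lambda>0$ satisfy $\lambda^2+G^2<F^2/\kappa$. Then the conclusion of Theorem 2 holds for $m=n$, with*
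$$g_n(y)=M^{-1/2}\sum_{j=1}^Mg(y_j),\qquad M=\lfloor(n-d)/k\rfloor,$$
*where the $y_j$ are disjoint blocks of $k$ coordinates. Equation (1) remains true if $Y$ is replaced by any $Y'$ with $|Y'-Y|$ bounded by a constant. If $p=0$, latent dimension $M+1$ suffices.*

*Proof. Step 1: regularization.* Compose $p$ with the 1-Lipschitz radial map that sends radius $u$ to $\min(u,(2a-u)_+)$, then mollify and multiply by a constant slightly below $1$. For large $a$, this approximates $p$ in $\mathcal L$, and it leaves $p=0$ unchanged. Since the hypothesis is strict, we may assume that $p$ is smooth, constant outside a compact set, and $K_1$-Lipschitz, where $K_1<K$ and $\lambda^2+G^2<F^2/(1-K_1^2)$.

*Step 2: the limiting Jacobian.* Define $H:\mathbb R\oplus\mathcal L\to\mathcal L$ by $H(\xi,v)=(\nabla p)v$. Put
$$u=\frac b{\|b\|},\qquad c=\frac F{\lambda^2+G^2},\qquad w=(-c\lambda,\ u-c\nabla g),\qquad e=\frac{|b|^2-\|b\|^2}{2\|b\|}.$$
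The function $e$ has mean zero and bounded Hessian. Direct calculation gives
$$\|w\|^2=1-\frac{F^2}{\lambda^2+G^2}<K_1^2,\qquad U:=w-H^*u=(-c\lambda,\ \nabla e-c\nabla g)\ne0.$$
Split the domain as $U^\perp\oplus\mathbb RU$ and the range as $\mathbb Ru\oplus u^\perp$. Prescribe the first column to be $H|_{U^\perp}$ and the first row to be $\langle w,\cdot\rangle$. They agree in their common entry, by the definition of $U$.

Parrott's theorem gives $H'$ with $\|H'\|\le K_1$, $H'=H$ on $U^\perp$, and $H'^*u=w$. Hence, for some $V\in\mathcal L$,
$$H'=H+V\langle U,\cdot\rangle,\qquad\langle V,u\rangle=1.\tag{5}$$

Bounded maps $V_{\rm Dec}\circ V_{\rm Enc}$, with $V_{\rm Enc}:\mathbb R^k\to\mathbb R$ and $V_{\rm Dec}:\mathbb R\to\mathbb R^k$ Lipschitz, are dense in $\mathcal L$. Indeed, given a simple function, let $V_{\rm Dec}(i)$ be its $i$th value, and let $V_{\rm Enc}=i$ on a compact set that nearly fills the corresponding level set. After approximation and rescaling, we may assume that $V$ has this form, that (5) holds, and that $\|H'\|<K_2$ for some $K_2\in(K_1,K)$.

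*Step 3: stability in the measure.* Define $H_\mu$ and $H'_\mu$ by the same formulas on $L^2(\mu;\mathbb R^k)$, keeping the functions $p$, $U$ and $V$ fixed. We claim that there is $\delta>0$ such that
$$W_2(\mu,\gamma_k)\le2\delta\quad\Longrightarrow\quad\|H'_\mu\|<K_2.\tag{6}$$
The operator $D=K_2^2I-H_\mu^*H_\mu$ is uniformly positive. It acts on the second summand by a bounded continuous matrix field that does not depend on $\mu$. Put
$$a_1=D^{-1/2}U,\qquad a_2=D^{-1/2}(2H_\mu^*V+\|V\|_\mu^2U).$$
For $v=D^{-1/2}v'$,
$$K_2^2\|v\|_\mu^2-\|H'_\mu v\|_\mu^2=\|v'\|_\mu^2-\langle a_1,v'\rangle_\mu\langle a_2,v'\rangle_\mu.$$
Thus $\|H'_\mu\|<K_2$ exactly when $\langle a_1,a_2\rangle_\mu+\|a_1\|_\mu\|a_2\|_\mu<2$. The left side depends continuously on finitely many $\mu$-integrals of continuous functions of at most quadratic growth. It is therefore $W_2$-continuous, and (6) follows.

*Step 4: the autoencoder.* Append the fewer than $k$ leftover coordinates to $x$, and let $f$ ignore them. For $y=(y_1,\dots,y_M)$, let $\mu_y$ be the empirical distribution of the blocks, and put
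$$e_n(y)=M^{-1/2}\sum_je(y_j),\qquad\chi(y)=\min\{1,(2-W_2(\mu_y,\gamma_k)/\delta)_+\}.$$
The function $\chi$ is $(\delta\sqrt M)^{-1}$-Lipschitz. With $\operatorname{clip}$ denoting projection onto $[-M^{1/4},M^{1/4}]$, define
$$a(\xi,y)=\chi(y)\operatorname{clip}\big(e_n(y)-cg_n(y)-c\lambda\xi\big),$$
$$\tilde h(\xi,y)=\big(p(y_j)+M^{-1/2}a(\xi,y)V(y_j)\big)_{j\le M},\qquad h_n(x,y)=\big(0,\tilde h(f(x),y)\big).$$

For distinct $y_j$, identify $(v_j)_j$ isometrically with the function $y_j\mapsto\sqrt Mv_j$ in $L^2(\mu_y;\mathbb R^k)$. Almost everywhere, in operator norm,
$$\nabla\tilde h=(1-\vartheta)H_{\mu_y}+\vartheta H'_{\mu_y}+O(M^{-1/4}),\qquad\vartheta\in\{0,\chi(y)\}.$$
The error comes from differentiating $\chi$ and $V$, and it is uniform. By (6), the locally Lipschitz map $\tilde h$ is $K$-Lipschitz for large $M$, and hence so is $h_n$. If $p=0$, then $h_n$ factors through the $M+1$ numbers $a,V_{\rm Enc}(y_1),\dots,V_{\rm Enc}(y_M)$.

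*Step 5: the score.* With $t_n=\sqrt M\|b\|$,
$$s_{h_n}(x,y)^2=|x|^2+t_n^2+2t_ne_n(y)-2a\sqrt M\langle b,V\rangle_{\mu_y}+a^2\|V\|^2_{\mu_y}.$$
Evaluate this at $(X,Y')$. By the law of large numbers, $W_2(\mu_{Y'},\gamma_k)\to0$ in probability, and so $\langle b,V\rangle_{\mu_{Y'}}\to\|b\|$.

By the central limit theorem, $g_n(Y)$ is asymptotically $N(0,1)$ and $e_n(Y)=O_P(1)$. Both functions have gradient $O_P(1)$ at $Y$ and Hessian $O(M^{-1/2})$ everywhere, so they are $O_P(1)$ at $Y'$ too. Hence, with probability tending to one, $\chi=1$ and the clipping is inactive. It follows that $s_{h_n}=t_n+e_n-a+o_P(1)$, which is (1). ∎

The seed for $K\to1$ is built from a vector quantizer.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ and all $K$ close enough to $1$, there is a seed with $\kappa F^2\ge1-\varepsilon$ and $\kappa G^2\le\varepsilon F^2$.*

*Proof.* Fix a small $\delta>0$ and $\vartheta\in C_c^\infty(0,1)$ with $0\le\vartheta\le1$ and $\int\vartheta\ge1-\delta$. Choose $D$ with $\int(\vartheta')^2\le\delta D^2$, and then $k$ with $D\le\delta\sqrt k$. Below, $o(1)$ refers to $K\to1$ with all other choices fixed.

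Let $\mathcal C$ be a maximal $D$-separated subset of $\mathbb R^k$. The nearest point $q(y)\in\mathcal C$ satisfies $|q(y)-y|\le D$. For the Voronoi facet $\Sigma$ between $v,v'\in\mathcal C$, put $l_\Sigma=|v'-v|\ge D$.

Let $\varphi_k$ be the density of $\gamma_k$. Apply the divergence theorem to $v\varphi_k$ on the cell of each $v$, and sum. The cells have bounded diameter, so the sums converge absolutely, and
$$\sum_\Sigma l_\Sigma\int_\Sigma\varphi_k=\int\langle q(y),y\rangle\,d\gamma_k\ge k-D\sqrt k\ge(1-\delta)k.$$
We can therefore choose finitely many facets, and smooth functions $0\le\chi_\Sigma\le1$ compactly supported in their relative interiors, such that
$$\mu:=\sum_\Sigma l_\Sigma\int_\Sigma\chi_\Sigma\varphi_k\ge(1-2\delta)k.$$

Let $\psi(y)=\max_{v\in\mathcal C}(\langle v,y\rangle-|v|^2/2)$. Its subdifferential at $y$ is the convex hull of the points of $\mathcal C$ nearest to $y$. Put $a=\kappa/4$ and $J=(\mathrm{id}+a\,\partial\psi)^{-1}$. This resolvent is single-valued and defined everywhere, and $2J-\mathrm{id}$ is 1-Lipschitz (Minty, 1962). Take $p=K(2J-\mathrm{id})$, so that
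$$b(y)=(1-K)y+2K(y-Jy).$$
Here $y-Jy=a\bar q$ for some $\bar q$ with $|\bar q-Jy|\le D$, and hence $|\bar q|\le|y|+D$. Thus $b\to0$ locally uniformly as $K\to1$, and
$$\|b\|\le(1+\delta+o(1))\kappa\sqrt k.$$

To each chosen facet attach the open prism
$$y=z+a\big(v+u(v'-v)\big),\qquad z\in\operatorname{relint}\Sigma,\quad0<u<1.$$
On this prism $Jy=z$. The prisms are therefore disjoint, and $\operatorname{div}b=(1-K)k+2K=2+o(1)$ on each of them. The volume element is $al_\Sigma\,du\,dz$.

Define $g_0=-\chi_\Sigma(z)\vartheta(u)$ on the prisms and $g_0=0$ elsewhere. This function is smooth and compactly supported, and
$$m_0:=\int|g_0|\,d\gamma_k=(1+o(1))\,a\mu\int\vartheta\ge(1-3\delta-o(1))\frac{\kappa k}4.$$
Since $|g_0|\le1$, its variance is at most $m_0$. Gaussian integration by parts gives
$$\langle\nabla g_0,b\rangle=\int g_0\big(\langle y,b\rangle-\operatorname{div}b\big)\,d\gamma_k=(2+o(1))m_0.$$
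The derivative of $g_0$ normal to a facet is at most $\chi_\Sigma|\vartheta'|/(aD)$ in absolute value, and its tangential derivatives stay bounded as $K\to1$. Hence $\|\nabla g_0\|^2\le(1+o(1))\delta\mu/a=O(\delta m_0/a^2)$.

Let $g$ be $g_0$ standardized to mean $0$ and variance $1$. For $K$ near $1$, with universal implied constants,
$$\kappa F^2\ge\frac{(4+o(1))\kappa m_0}{\|b\|^2}\ge1-O(\delta),$$
$$\frac{\kappa G^2}{F^2}=\frac{\kappa\|\nabla g_0\|^2\|b\|^2}{\langle\nabla g_0,b\rangle^2}=O\Big(\frac{\delta\kappa^3k}{a^2m_0}\Big)=O(\delta).$$
Taking $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

**Proof of Theorem 2.** For (i), take $k>1/\tau$, $p=0$, and $g=(|y|^2-k)/\sqrt{2k}$. Then $F=G=\sqrt2$, so $F^2/\kappa-G^2=2K^2/\kappa>\lambda^2$. Also $M+1\le\lfloor\tau n\rfloor$ for large $n$. For (ii), Lemma 4 with $\varepsilon/2$ gives $F^2/\kappa-G^2\ge(1-\varepsilon/2)^2/\kappa^2>\lambda^2$. Lemma 3 applies in both cases. ∎

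**Proof of Theorem 3.** The lower bounds follow from Corollary 1(b), noting that $\Lambda=\sqrt{1+\kappa}/\kappa$ when $m=n$.

For the upper bounds, take a seed and $\lambda$ as in Lemma 3, and put $\Gamma=\sqrt{\lambda^2+G^2}$. Apply the lemma to the 1-Lipschitz function
$$f_d(x)=c_d-d^{-1/2}\sum_{i=1}^d\operatorname{dist}(x_i,d^{-1/4}\mathbb Z),$$
where $c_d$ makes its mean under $\gamma_d$ zero. Let $(X,Y)\sim\gamma_n$. The variance of $f_d(X)$ is at most $d^{-1/2}$.

Given $r>0$, put $r_1=r\lambda/\Gamma$ and $r_2=rG/\Gamma$. Obtain $X'$ by moving each coordinate of $X$ a distance $r_1/\sqrt d$ toward its nearest grid point, stopping if it arrives. A coordinate arrives with probability $O(d^{-1/4})$, so $f_d(X')\to r_1$ in probability as $d\to\infty$.

Let $Y'=Y+r_2\nabla g_n(Y)/|\nabla g_n(Y)|$, with $Y'=Y$ if the gradient vanishes. Since $|\nabla g_n(Y)|\to G>0$ in probability and the Hessian tends to zero uniformly, $g_n(Y')=g_n(Y)+r_2G+o_P(1)$. The point $(X',Y')$ is within distance $r$ of $(X,Y)$, and $\lambda r_1+Gr_2=\Gamma r$.

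Fix $\alpha'\in(0,\alpha)$ and let $R=\{s_{h_n}>t_n-cz_{\alpha'}\}$. Let $n\to\infty$ and then $d\to\infty$. By (1), $\gamma_n(R)\to\alpha'$ and $\Pr((X',Y')\in R)\to B_{\Gamma r}(\alpha')$. By continuity in $r$,
$$\liminf_d\liminf_n\gamma_n(R^r)\ge B_{\Gamma r}(\alpha')\qquad\text{for every }r>0.$$
The integrand in Proposition 1 thus eventually vanishes beyond a fixed value of $r$. The reverse Fatou lemma bounds the upper limit of the resolution by $\Delta(\alpha',\beta)/\Gamma$.

Finally, let $\alpha'\uparrow\alpha$ and $\Gamma\uparrow F/\sqrt\kappa$. The quadratic seed has $F/\sqrt\kappa=\sqrt{2/\kappa}$, which proves (i). The seed of Lemma 4 has $F/\sqrt\kappa\ge\sqrt{1-\varepsilon}/\kappa$, which proves (ii). ∎

### A.4 Proof of Proposition 2

Put $\lambda=K/\sqrt\kappa$ and $f(x)=\max\{\operatorname{dist}(x,\Omega),|x|-2\sqrt n\}$. Let $f_i(x)$ be the maximum of $f$ as the $i$th coordinate of $x$ ranges over $[-L,L]$. This function is 1-Lipschitz and does not depend on $x_i$. Define $\Theta_i=x_i+\lambda f_i$.

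If $f(x)=0$ and $|x_i|\le L$, then $f_i(x)\le\int_{-L}^L|\partial_if|\,dx_i$. Since $|\nabla f|\le1$, the Gaussian mean of this integral, averaged over $i$, is at most $1/(\varphi(L)\sqrt n)$. By Markov's inequality,
$$\frac1n\sum_i\gamma_n(\Theta_i>3L/2)\le\gamma_n(\Omega^c)+e^{-n/2}+\frac1{L^2}+\frac{2\lambda}{L\varphi(L)\sqrt n}.$$

Now suppose $\operatorname{dist}(x,\Omega)\ge3L/\lambda$. All but at most $9n/L^2$ indices satisfy $|x_i|\le L|x|/(3\sqrt n)$. Fix such an index. If $|x|\le3\sqrt n$, then $|x_i|\le L$ and $f_i(x)\ge f(x)$, so $\Theta_i\ge2L$. Otherwise $f_i(x)\ge|x|/3-|x_i|$, so $\Theta_i\ge\lambda\sqrt n-(1+\lambda)L\ge2L$ for large $n$.

Averaging over $i$ shows that, for large $n$, some index satisfies
$$\gamma_n(\Theta_i>3L/2)+\mathbb P_1(\Theta_i<2L)<\gamma_n(\Omega^c)+11/L^2.$$
With $\mathbf e_i$ the $i$th basis vector, let
$$h(x)=\big(K^2x_i-K\sqrt\kappa\,f_i(x)-a\big)\mathbf e_i.$$
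Since $K^4+K^2\kappa=K^2$, this map belongs to $\mathcal H^{(K)}_{n,1}$. As $a\to\infty$, $s_h-a\to\kappa\Theta_i$ pointwise. The threshold $t=a+7\kappa L/4$ therefore gives the claim for large $a$. ∎
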